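# Adaptive Transfer Lasso, Distillation, and Beyond: A Minimax Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

The Adaptive Transfer Lasso of Takada and Fujisawa sets the inactive coefficients of a dense initial estimator to zero and leaves the active ones unchanged. We ask whether they should be left unchanged. More generally, how many observations is a least squares initial estimator worth when the source data are unavailable and the feature covariance is unknown? Consider Gaussian regression with $p$ features, $s$ of them active, $m\ge p$ source observations, and $n$ target observations. Suppose that small sets of features are nearly uncorrelated and that the variance inflation factors are at most $\kappa$. We prove that the minimax squared error is $(2+o(1))\sigma^2s\log(p/s)/N$, where

$$
N=n+(m-p+1)\,\frac{p+(\kappa-1)n}{\kappa p+(\kappa-1)n}.
$$

A convex program attains this error. For fixed $s$, the same $N$ gives the sharp threshold for variable selection and the best asymptotic variance in the oracle property. In contrast, a convex penalty built from the initial estimator alone can be limited to an effective sample size of $n+(m-p+1)/\kappa$, which may be smaller by a power of $n$. The missing information lies in the inactive columns of the target design.

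## 1 Introduction

We study sparse linear regression with a source sample and a target sample. Observations are independent copies of

$$
y_i=x_i^\top\beta^*+\varepsilon_i,\qquad x_i\sim\mathcal N(0,\Sigma),\qquad \varepsilon_i\sim\mathcal N(0,\sigma^2),
$$

with $x_i\in\mathbb R^p$ independent of $\varepsilon_i$. The matrix $\Sigma\succ O$ is unknown, $\sigma$ is a known constant, and $S:=\{j:\beta_j^*\neq0\}$ has at most $s$ elements. The source fits ordinary least squares to $m\ge p$ observations and releases only the coefficient vector $\tilde\beta$. The target holds $n$ further observations $(X,y)$, where $n$ may be much smaller than $p$. An *estimator* is any function of $(X,y,\tilde\beta)$.

Takada and Fujisawa [18] introduced the *Adaptive Transfer Lasso*,

$$
\hat\beta^{\#}=\operatorname*{argmin}_\beta\Big\{\|y-X\beta\|_2^2+\lambda_n\sum_j\frac{|\beta_j|}{|\tilde\beta_j|^{\gamma_1}}+\eta_n\sum_j|\tilde\beta_j|^{\gamma_2}|\beta_j-\tilde\beta_j|\Big\}.\tag{1}
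$$

It contains the Adaptive Lasso [21] and the Transfer Lasso [17] as special cases. For fixed $p$, they found an "oracle region" of hyperparameters in which $\hat\beta^\#_{S^c}=0$ and $\hat\beta^\#_S=\tilde\beta_S$ with probability tending to one. They call the second property *invariant variable selection*. It gives the convergence rate $\sqrt m$, which they confirmed in experiments with a least squares initial estimator.

The two properties are in tension. Once the inactive variables are identified, $\tilde\beta_{S^c}$ is an observed piece of the source's estimation error. It is generally correlated with the error in $\tilde\beta_S$, so the active coefficients ought to be corrected. However, the correction depends on $\Sigma$, about which $n$ observations say little when $p$ is large. This leads to three questions.

1. Does the Adaptive Transfer Lasso, or any similar penalty, use the initial estimator efficiently?
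2. How many raw observations is $\tilde\beta$ worth to the best estimator?
3. When is invariance optimal, and when can the target do as well as if the samples were pooled?

We obtain the following answers. Here $d:=m-p+1$, and $\kappa$ bounds the variance inflation factors.

1. In general it does not. A convex penalty that ignores the target data and selects variables consistently is limited to the effective sample size $n+d/\kappa$ (Theorem 3.5).
2. The optimal effective sample size is the number $N$ in the abstract. It gives sharp constants for estimation (Theorems 4.1 and 4.2), variable selection (Theorem 4.5), and the oracle property (Theorem 4.6). With no bound on variance inflation, $N=n(n+m+1)/(n+p)$.
3. The effective sample size of invariance is optimal exactly when $\kappa n\ll\min(p,d)$. Pooled accuracy is attainable exactly when $n\gg p$. For $p/\kappa\ll n\ll p$, the source contributes about $dn/p$ observations, so the two sample sizes multiply (Corollary 4.3).

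Section 2 reviews earlier work. Section 3 establishes the limits of existing penalties. Section 4 gives the optimal method and the matching lower bounds. Sections 5 and 6 contain discussion and conclusions, and the appendix contains the proofs.

### Notations

We write $\Theta:=\Sigma^{-1}$, $\hat\Sigma:=X^\top X/n$, $\Delta:=\tilde\beta-\beta^*$, and $L:=\log(p/s)$. For an index set $T$, $X_T$ consists of the columns in $T$, and $\Sigma_{TT}^{-1}$ means $(\Sigma_{TT})^{-1}$. The support of an estimator is $\hat S$. The set $\mathcal B_s$ consists of the vectors with at most $s$ nonzero entries. The set $\mathcal B_s(b)$ consists of those with exactly $s$ nonzero entries, each of modulus at least $b$. We write $\mathcal W_p(\nu,V)$ for the Wishart law with $\nu$ degrees of freedom and scale $V$, and $Z_0$ for a standard normal variable.

## 2 Literature Review

The two lemmas below serve as benchmarks. Our proofs do not use them.

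### 2.1 Asymptotic Properties for Adaptive Transfer Lasso

**Lemma 2.1 (Oracle Region; Corollary 4.5 in [18]).** Let $p$ be fixed. Suppose that $\hat\Sigma$ has a positive definite limit, $\max_i\|x_i\|_2^2/n\to0$, $n/m$ converges, and $\sqrt m\Delta$ converges in law. Suppose also that

$$
\sqrt{m^{\gamma_1}/n}\,\lambda_n,\qquad \eta_n/\sqrt n,\qquad \eta_n/\lambda_n,\qquad \sqrt{m^{\gamma_1+\gamma_2}}\,\lambda_n/\eta_n
$$

all diverge, and that $\sqrt{m^{\gamma_1}}\lambda_n/\eta_n$ converges. Then (1) is $\sqrt m$-consistent, $P(\hat S=S)\to1$, and $P(\hat\beta_S^\#=\tilde\beta_S)\to1$.

### 2.2 Minimax Properties with Raw Data

**Lemma 2.2 (Theorems 1.2 and 1.3 in [16]).** Suppose that $\Sigma=I$ and that $\ell$ raw observations are available, with $s/p\to0$ and $s\log p/\ell\to0$. Then the minimax squared error over $\mathcal B_s$ is $(2+o(1))\sigma^2sL/\ell$, in probability.

This is the sense in which an error of $2\sigma^2sL/N$ corresponds to $N$ observations.

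### 2.3 Other Related Work

Three further lines of work are relevant: (I) external summary statistics, (II) distillation, and (III) pruning.

(I) In fixed dimension, external regression coefficients can be combined efficiently with internal data [2, 20]. The loss found here disappears in that setting. In high dimension, Li, Cai, and Li [11] obtained minimax rates, up to constants, from marginal statistics and a separate sample of covariates. Their loss is governed by the signal strength. The loss for least squares coefficients turns out to be governed by $p/n$ and $\kappa$.

(II) Fitting a sparse model to the predictions of another model underlies preconditioning [14], least squares approximation [19], and the prior Lasso [9]. Shin and Park [15] give fixed-$p$ theory for a recent robust version. The risks of specific distillation procedures are computed in [3, 5, 8].

The closest result is due to Dong et al. [5]. For a student restricted to a *known* $s$-dimensional subspace, their variance formula reads $\sigma^2s\{1+(p-s)/n\}/(m-p-1)$ in our notation. Thus the factor $1+p/n$ was known for that procedure. We prove that no estimator can avoid it when $\kappa=\infty$, find its optimal replacement for finite $\kappa$, and allow an unknown support and target labels.

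(III) Correcting the retained weights after a deletion is the idea of Optimal Brain Surgeon [7]. Implementations such as [6] estimate the Hessian from a calibration sample and add a multiple of the identity. Our results identify a minimax optimal multiple in the linear model.

## 3 Asymptotic Properties for Design-Free Penalties

The following assumption is in force unless stated otherwise.

**Assumption 3.1.** The quantities $p,m,\kappa$ and $s\ge1$ may depend on $n$. As $n\to\infty$,

$$
d\to\infty,\qquad s/p\to0,\qquad sL/n\to0,
$$

and $\kappa\in[\kappa_0,\infty]$ for a constant $\kappa_0>1$. We fix integers $k\le p$ and positive numbers $\delta\to0$ such that

$$
k/s\to\infty,\qquad k\log(ep/k)=o(\delta^2n).
$$

Such $k$ and $\delta$ always exist, and the assumption implies $\log p=o(n)$. For $0<\phi<1$, define

$$
\mathcal C(\kappa,\phi):=\Big\{\Sigma\succ O:\ \max_j\Sigma_{jj}\le1+\delta,\ \ \max_j\Theta_{jj}\le\kappa,\ \ \Sigma_{TT}\succeq\phi I\text{ whenever }|T|\le k\Big\},
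$$

and put $\mathcal C(\kappa):=\mathcal C(\kappa,1-\delta)$.

For standardized features, $\Theta_{jj}$ is the variance inflation factor of feature $j$. In $\mathcal C(\kappa)$, any few features are nearly uncorrelated, although each may be well predicted by all the others. Our lower bounds hold already on $\mathcal C(\kappa)$. The upper bound for estimation holds on the larger classes $\mathcal C(\kappa,\phi)$.

### 3.1 The Cost of Invariant Variable Selection

**Lemma 3.2 (Asymptotic Distribution under Invariance).** Let $|S|$ be fixed and $d\to\infty$, with $p$ fixed or growing. If $P(\hat\beta_S=\tilde\beta_S)\to1$, then

$$
\sqrt d\,\Theta_{SS}^{-1/2}(\hat\beta_S-\beta_S^*)\Rightarrow\mathcal N(0,\sigma^2I).
$$

Moreover, $\Theta_{SS}\succeq\Sigma_{SS}^{-1}$, with equality only if $\Sigma_{SS^c}=O$.

*Proof.* Use Lemma A.1 and the identity $\Theta_{SS}^{-1}=\Sigma_{SS}-\Sigma_{SS^c}\Sigma_{S^cS^c}^{-1}\Sigma_{S^cS}$. ∎

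Hence the oracle region of Lemma 2.1 does not give the oracle covariance $\Sigma_{SS}^{-1}$. In the experiments of [18], $\Sigma_{ij}=0.5^{|i-j|}$ and $S=\{1,2,5\}$. The two traces are then $14/3$ and $233/63$, an excess variance of 26%.

### 3.2 A Barrier for All Design-Free Penalties

One might hope to remove this cost by retuning (1) or by changing its penalty. We therefore consider a much larger class.

**Definition 3.3 (Design-Free Penalty).** An estimator has a *design-free penalty* if it minimizes

$$
\|y-X\beta\|_2^2+\operatorname{pen}(\beta;\tilde\beta),
$$

where $\operatorname{pen}$ is measurable, almost surely finite and convex in $\beta$, and does not depend on $(X,y)$.

The penalty need not be separable, and it may depend on $n,m,p,s,\kappa,\sigma$. The class includes (1) with arbitrary deterministic or $\tilde\beta$-dependent hyperparameters. It also includes ridge and elastic net penalties centered at $\tilde\beta$.

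**Definition 3.4 (Oracle Property with Sample Size $\ell$).** Fix $s$ and $b>0$. An estimator has the *oracle property with sample size* $\ell=\ell_n$ if, along every sequence $(\beta^*,\Sigma)\in\mathcal B_s(b)\times\mathcal C(\kappa)$, we have $P(\hat S=S)\to1$ and

$$
\liminf_{n\to\infty}\ \min_{j\in S}P\big(\sqrt\ell\,|\hat\beta_j-\beta_j^*|\le\sigma t\big)\ge P(|Z_0|\le t)\qquad\text{for all }t>0.
$$

In other words, it matches least squares on the true support with $\ell$ raw observations.

**Theorem 3.5 (Barrier for Design-Free Penalties).** Let $s$ be fixed, $\kappa<\infty$, and $k\log(ep/k)=o(\delta^2p/\kappa)$. If an estimator with a design-free penalty has the oracle property with sample size $\ell$, then

$$
\ell\le(1+o(1))N_{\rm pen},\qquad N_{\rm pen}:=n+d/\kappa .
$$

*Proof.* See Appendix A.2. ∎

The reason is that, once such an estimator selects $S$, its value no longer depends on $X_{S^c}$. Those columns are needed to translate the observed error $\tilde\beta_{S^c}$ into a correction of $\tilde\beta_S$.

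## 4 Beyond Design-Free Penalties

### 4.1 Distilled Transfer Lasso

Put

$$
\psi:=\frac p{\kappa-1},\qquad \omega:=\frac d{n+p+\psi},\qquad N:=n+\omega(n+\psi),\tag{2}
$$

with $\psi=0$ when $\kappa=\infty$. This is the $N$ of the abstract. Define the *Distilled Transfer Lasso* by

$$
\hat\beta^{\mathcal D}\in\operatorname*{argmin}_\beta\Big\{\|y-X\beta\|_2^2+\omega\|X(\beta-\tilde\beta)\|_2^2+\omega\psi\|\beta-\tilde\beta\|_2^2+2\lambda\|\beta\|_1\Big\}.\tag{3}
$$

The second term fits the predictions of the source, which involve every column of $X$. The third term fits its coefficients. Problem (3) is an ordinary Lasso on augmented data, and for $\psi=0$ it has the form of the prior Lasso [9]. Our claim is that the weights (2) make it optimal among all estimators.

### 4.2 Minimax Properties for Distilled Transfer Lasso

Let $\mathcal E:=2\sigma^2sL/N$, and let $\alpha\in(0,1)$ be an arbitrary constant.

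**Theorem 4.1 (Lower Bound for All Estimators).**

$$
\inf_{\hat\beta}\ \sup_{\beta^*\in\mathcal B_s,\ \Sigma\in\mathcal C(\kappa)}P\big(\|\hat\beta-\beta^*\|_2^2\ge(1-\alpha)\mathcal E\big)\to1 .
$$

*Proof.* See Appendix A.3. ∎

**Theorem 4.2 (Matching Upper Bound).** Let $\lambda=(1+\alpha)\sigma\sqrt{2NL}$. For every constant $\phi\in(0,1)$,

$$
\sup_{\beta^*\in\mathcal B_s,\ \Sigma\in\mathcal C(\kappa,\phi)}P\big(\|\hat\beta^{\mathcal D}-\beta^*\|_2^2>(1+2\alpha)^2\phi^{-2}\mathcal E\big)\to0 .
$$

*Proof.* See Appendix A.4. ∎

For each $\phi<1$, we eventually have $\mathcal C(\kappa)\subset\mathcal C(\kappa,\phi)$. The minimax squared error, in probability, is therefore $(1+o(1))\mathcal E$ on $\mathcal C(\kappa)$. It is of order $\mathcal E$ on every $\mathcal C(\kappa,\phi)$.

**Corollary 4.3 (Phase Diagram).** The optimal effective sample size has the following asymptotic forms.

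| Region | Target sample | $N\sim$ |
|---|---|---|
| (i) | $n\ll p/\kappa$ | $n+d/\kappa$ |
| (ii) | $p/\kappa\ll n\ll p$ | $n+dn/p$ |
| (iii) | $n\gg p$ | $n+m$ |

Moreover, $N\sim d/\kappa$ if and only if $\kappa n=o(\min(p,d))$, and $N\sim n+m$ if and only if $p=o(n)$.

*Proof.* Write $N=n+df$ with $f=(n+\psi)/(n+p+\psi)$. The table follows from $\psi\asymp p/\kappa$ and $\psi/(p+\psi)=1/\kappa$. The first equivalence follows from

$$
\kappa f=1+\Big(\frac{\kappa p}{(\kappa-1)^2n}+\frac1{\kappa-1}\Big)^{-1}.
$$

For the second, note that $n+m-N\ge m(1-f)$. If $p/n$ is bounded away from zero along a subsequence, so are $1-f$ and $m/(n+m)$. ∎

The gaps can be polynomial. Take $s$ fixed, $m=n^2$, $p=\lfloor n^{4/3}\rfloor$, $\kappa=n$, $k=\lceil\log n\rceil$, and $\delta=1/\log n$. Design-free penalties are limited to $N_{\rm pen}\sim2n$. The optimum is $N\sim n^{5/3}$, whereas pooling the raw data would give about $n^2$.

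Choosing $\psi=0$ requires no knowledge of $\kappa$ and is sharp in regions (ii) and (iii). In general, not knowing $\kappa$ costs at most a constant factor.

**Theorem 4.4 (Adaptation to $\kappa$).** There is an estimator, depending on $\kappa_0$ but not on $\kappa$, whose squared error is at most $(4+\alpha)\mathcal E$ with probability tending to one, uniformly over $\mathcal B_s\times\mathcal C(\kappa)$.

*Proof.* See Appendix A.5. ∎

### 4.3 Variable Selection and Oracle Property

**Theorem 4.5 (Sharp Threshold for Active Variable Selection).** Let $s$ be fixed and $b^*:=\sigma\sqrt{2\log p/N}$.

(i) With $\lambda$ as in Theorem 4.2, the estimator (3) satisfies $P(\hat S=S)\to1$ uniformly over $\mathcal B_s((1+2\alpha)b^*)\times\mathcal C(\kappa)$.

(ii) For every estimator, the infimum of $P(\hat S=S)$ over $\mathcal B_s((1-\alpha)b^*)\times\mathcal C(\kappa)$ tends to zero.

*Proof.* See Appendix A.6. ∎

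To remove the shrinkage bias, we refit on a selected set $\hat S$:

$$
\hat\beta^{\mathcal R}_{\hat S}:=\frac1N\Big\{\hat\Sigma_{\hat S\hat S}^{-1}X_{\hat S}^\top(y+\omega X\tilde\beta)+\omega\psi\tilde\beta_{\hat S}\Big\},\qquad \hat\beta^{\mathcal R}_{\hat S^c}:=0.\tag{4}
$$

If the inverse does not exist, we set $\hat\beta^{\mathcal R}=0$.

**Theorem 4.6 (Optimal Oracle Property).** Let $|S|=s$ be fixed.

(i) In place of Assumption 3.1, suppose that $n,d\to\infty$ and $\kappa\in(1,\infty]$, with $p$ fixed or growing. Suppose that the eigenvalues of $\Sigma_{SS}$ are bounded away from $0$ and $\infty$, that $\max_{j\in S}\Theta_{jj}\le\kappa$, and that $P(\hat S=S)\to1$. Put

$$
V:=(1-\theta)\Sigma_{SS}^{-1}+\theta\,\Theta_{SS}/\kappa,\qquad \theta:=\frac{\omega^2\psi(\psi+p)}{dN}\in[0,1].
$$

Along any subsequence on which $V\to V_0$,

$$
\sqrt N(\hat\beta_S^{\mathcal R}-\beta_S^*)\Rightarrow\mathcal N(0,\sigma^2V_0).
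$$

(ii) Under Assumption 3.1, the refit on the support in Theorem 4.5(i) has the oracle property with sample size $N$.

(iii) Under Assumption 3.1, any estimator that has the oracle property with sample size $\ell$ satisfies $\ell\le(1+o(1))N$.

*Proof.* See Appendix A.7. ∎

For $\kappa=\infty$, part (i) gives the oracle covariance $\Sigma_{SS}^{-1}$ with $N=n(n+m+1)/(n+p)$. In the fixed-$p$ setting of [18], applying (4) to the support selected by the Adaptive Transfer Lasso thus reduces its asymptotic covariance from $\sigma^2\Theta_{SS}/m$ to $\sigma^2\Sigma_{SS}^{-1}/(m+n)$.

## 5 Discussion

### 5.1 Interpretation of the Effective Sample Size

The formula for $N$ has a simple informal reading. The target can recover a source coefficient in two ways: by copying $\tilde\beta_j$, or by regressing $X\tilde\beta$ on $X_S$. In units of $\sigma^2/d$, the two estimates share an error of variance $1$. Copying adds an error of variance $\kappa-1$, and regression adds an uncorrelated error of variance $p/n$. Their best linear combination has variance

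$$
1+\Big(\frac1{\kappa-1}+\frac np\Big)^{-1}=\frac d{N-n}.
$$

The lower bounds show that no nonlinear use of $X$ and $\tilde\beta$ does better in the worst case.

### 5.2 Unlabeled Target Data

Suppose that $y$ is not observed. Deleting the terms that come from $y$ in (3) and in Appendices A.3 and A.4 proves Theorems 4.1 and 4.2 with $N-n$ in place of $N$. This is the problem of pruning a dense linear model with $n$ calibration inputs. The damped Hessian $X^\top X+\frac p{\kappa-1}I$ attains its sharp minimax error.

### 5.3 Future Work

Our results concern Gaussian features, a common distribution for source and target, and a least squares initial estimator. Covariate shift and regularized initial estimators require a different analysis. Theorem 3.5 does not cover penalties tuned on the target data, such as by cross-validation. The choice of $\lambda$ uses $s$ and $\sigma$, and we do not know whether the factor $4$ in Theorem 4.4 can be removed.

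## 6 Conclusion

Together with $n$ target observations, a least squares initial estimator is worth asymptotically $N$ raw observations, with $N$ given by (2). Keeping its active coefficients invariant is efficient only when the target sample is small. Otherwise they should be corrected using the target data, including the inactive columns of the design. The estimators (3) and (4) do this with the optimal constants.

## References

1. P. C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230, 2018.
2. N. Chatterjee, Y.-H. Chen, P. Maas, and R. J. Carroll. Constrained maximum likelihood estimation for model calibration using summary-level information from external big data sources. *J. Amer. Statist. Assoc.*, 111, 2016.
3. H. Dang, P. Patil, and A. Rinaldo. Prediction-only distillation in linear and logistic regression. arXiv:2607.15450, 2026.
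4. K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
5. Y. Dong, Y. Li, Y. Li, J. D. Lee, and Q. Lei. Discrepancies are virtue: Weak-to-strong generalization through lens of intrinsic dimension. arXiv:2502.05075, 2025.
6. E. Frantar and D. Alistarh. SparseGPT: Massive language models can be accurately pruned in one-shot. *ICML*, 2023.
7. B. Hassibi and D. G. Stork. Second order derivatives for network pruning: Optimal Brain Surgeon. *NIPS* 5, 1993.
8. M. E. Ildiz, H. A. Gozeten, E. O. Taga, M. Mondelli, and S. Oymak. High-dimensional analysis of knowledge distillation: Weak-to-strong generalization and scaling laws. arXiv:2410.18837, 2024.
9. Y. Jiang, Y. He, and H. Zhang. Variable selection with prior information for generalized linear models via the prior LASSO method. *J. Amer. Statist. Assoc.*, 111, 2016.
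10. O. V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 35, 1990.
11. S. Li, T. T. Cai, and H. Li. Estimation and inference with proxy data and its genetic applications. arXiv:2201.03727, 2022.
12. R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
13. R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields*, 166, 2016.
14. D. Paul, E. Bair, T. Hastie, and R. Tibshirani. "Preconditioning" for feature selection and regression in high-dimensional problems. *Ann. Statist.*, 36, 2008.
15. W. Shin and S. Park. Sparse regression distilled from a single robust fit. arXiv:2609.23937, 2026.
16. W. Su and E. Candès. SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Ann. Statist.*, 44, 2016.
17. M. Takada and H. Fujisawa. Transfer learning via $\ell_1$ regularization. *NeurIPS* 33, 2020.
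18. M. Takada and H. Fujisawa. Adaptive Lasso, Transfer Lasso, and beyond: An asymptotic perspective. arXiv:2308.15838, 2023.
19. H. Wang and C. Leng. Unified LASSO estimation by least squares approximation. *J. Amer. Statist. Assoc.*, 102, 2007.
20. H. Zhang, L. Deng, M. Schiffman, J. Qin, and K. Yu. Generalized integration model for improved statistical inference by leveraging external summary data. *Biometrika*, 107, 2020.
21. H. Zou. The adaptive lasso and its oracle properties. *J. Amer. Statist. Assoc.*, 101, 2006.

## Appendix A: Proofs

We rescale so that $\sigma=1$. The abbreviation "w.h.p." means "with probability tending to one". Upper bounds are proved along arbitrary parameter sequences, which gives uniformity.

### A.1 Preliminaries

We use two standard facts.

**(F1)** [12, Theorems 3.2.8 and 3.2.12]. If $W\sim\mathcal W_p(\nu,V)$ with $\nu\ge p$, and $a\ne0$, then

$$
\frac{a^\top Wa}{a^\top Va}\sim\chi^2_\nu,\qquad \frac{a^\top V^{-1}a}{a^\top W^{-1}a}\sim\chi^2_{\nu-p+1}.
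$$

**(F2)** [4, Theorem II.13]. For $k\le\nu$, the singular values of a standard Gaussian $\nu\times k$ matrix lie within $\sqrt k+t$ of $\sqrt\nu$, with probability at least $1-2e^{-t^2/2}$.

Suppose that $k\log(ep/k)=o(\nu)$, and take $t=2\sqrt{k\log(ep/k)}$. By a union bound, any $\binom pk$ matrices with law $\mathcal W_k(\nu,I)$ have, w.h.p., all their eigenvalues equal to

$$
\nu\big\{1+O\big(\sqrt{k\log(ep/k)/\nu}\big)\big\}.
$$

The case $k=1$ controls any $p$ chi-square variables simultaneously.

**Lemma A.1 (Law of the Initial Estimator).** We may write $\Delta=\Theta^{1/2}g/\sqrt Q$, where $g\sim\mathcal N(0,I_p)$, $Q\sim\chi_d^2$, and $(X,\varepsilon)$ are independent.

*Proof.* Given the source Gram matrix $W\sim\mathcal W_p(m,\Sigma)$, we have $a^\top\Delta\sim\mathcal N(0,a^\top W^{-1}a)$. By (F1), this variance has the law of $a^\top\Theta a/Q$. Hence all one-dimensional projections of the two sides have the same law. ∎

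All our lower bounds use the following prior. For a positive integer $r$, let

$$
\Theta=G^\top G/r,\qquad G\in\mathbb R^{(p+r)\times p}\ \text{standard Gaussian}.\tag{5}
$$

**Lemma A.2 (The Prior Lies in the Class).** If $r\ge(1+\alpha)\psi$ and $k\log(ep/k)=o(\delta^2r)$, then $\Sigma=\Theta^{-1}\in\mathcal C(\kappa)$ w.h.p.

*Proof.* For $|T|=k$, let $\Pi$ project onto the column space of $G_{T^c}$. The Schur complement formula gives

$$
r\Sigma_{TT}^{-1}=G_T^\top(I-\Pi)G_T\sim\mathcal W_k(r+k,I).\tag{6}
$$

By (F2), w.h.p. the eigenvalues of all the matrices $\Sigma_{TT}$ are $1+o(\delta)$.

It remains to check the bound on $\Theta_{jj}$ when $\kappa<\infty$. Since $r\Theta_{jj}\sim\chi^2_{p+r}$, we have $\max_j\Theta_{jj}\le(1+o(1))(1+p/r)$ w.h.p. This suffices, because

$$
1+\frac pr\le1+\frac{\kappa-1}{1+\alpha}\le\kappa\Big\{1-\frac\alpha{1+\alpha}\Big(1-\frac1{\kappa_0}\Big)\Big\}.\qquad∎
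$$

**Lemma A.3 (Reduction to a Gaussian Linear Model).** Under (5), for each $\beta^*$, the data can be generated as follows. Draw $X$ from its marginal law. Independently draw $Q\sim\chi_d^2$, $R\sim\chi^2_{n+p+r}$, and standard Gaussian vectors $\varepsilon,g'$. Set

$$
y=X\beta^*+\varepsilon,\qquad\tilde\beta=\beta^*+\sqrt{R/Q}\,(X^\top X+rI)^{-1/2}g'.
$$

Given $(X,Q,R)$, this is a Gaussian linear model with information matrix

$$
J=X^\top X+(Q/R)(X^\top X+rI).
$$

For $r=\lceil\psi+\alpha(n+\psi)\rceil$, Lemma A.2 applies, and $\max_jJ_{jj}\le(1+2\alpha)N$ w.h.p.

*Proof.* The prior density is proportional to $|\Theta|^{(r-1)/2}e^{-r\operatorname{tr}\Theta/2}$. The likelihood of $X$ is proportional to $|\Theta|^{n/2}e^{-\operatorname{tr}(\Theta X^\top X)/2}$. Hence

$$
\Theta\mid X\sim\mathcal W_p\big(n+p+r,(X^\top X+rI)^{-1}\big).
$$

By (F1), given $X$, the variance $a^\top\Theta a$ of $a^\top\Theta^{1/2}g$ has the law of $R\,a^\top(X^\top X+rI)^{-1}a$. Lemma A.1 now gives the representation.

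The stated $r$ satisfies $r\ge(1+\alpha)\psi$ and $r\ge\alpha n$, so Lemma A.2 applies. Together with (F2), it gives $\max_j\|X_j\|_2^2\le(1+o(1))n$ w.h.p. Therefore

$$
\max_jJ_{jj}\le(1+o_P(1))\Big\{n+\frac{d(n+r)}{n+p+r}\Big\}.
$$

Finally, $n+r\le(1+\alpha)(n+\psi)+1$ and $r\ge\psi$. ∎

**Lemma A.4 (One Unknown Coordinate).** Let $\beta_1^*$ be uniform on $[b,b+1]$. Suppose that, given a variable independent of $\beta_1^*$, the data follow a Gaussian linear model with $\beta_1^*$ as its only unknown. Suppose that its information is w.h.p. at most a deterministic $\bar N\to\infty$. Then every estimator $\hat u$ satisfies

$$
\limsup_{n\to\infty} P\big(\sqrt{\bar N}\,|\hat u-\beta_1^*|\le t\big)\le P(|Z_0|\le t).
$$

*Proof.* By sufficiency and the addition of independent noise, it is enough to consider a possibly randomized estimator based on $W\sim\mathcal N(\beta_1^*,1/\bar N)$. The event $W\notin[b,b+1]$ has probability $o(1)$. For each value of $W$ in $[b,b+1]$, integrate the joint density over $\beta_1^*$ first. This integral is over an interval of length at most $2t/\sqrt{\bar N}$, so it is at most $P(|Z_0|\le t)$. Integrating over the unit interval of values of $W$ completes the proof. ∎

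### A.2 Proof of Theorem 3.5

Take $S=\{1,\dots,s\}$. Let $\beta_1^*$ be uniform on $[b,b+1]$, and let the other active coefficients equal $b$. On the event $\hat S=S$, the vector $\hat\beta_S$ equals the unique minimizer of the strictly convex function

$$
u\mapsto\|y-X_Su\|_2^2+\operatorname{pen}((u,0);\tilde\beta).
$$

Its first coordinate $\hat u$ is a function of $(X_S,y,\tilde\beta)$ only.

Use (5), independently of $\beta^*$, with $r=\lceil(1+\alpha)\psi\rceil$. Lemma A.2 applies because $\psi\ge p/\kappa$. By Lemma A.1, we may write

$$
\Delta=G^\top g/\sqrt{rQ},\qquad X_S=Z\Sigma_{SS}^{1/2},
$$

where $g\in\mathbb R^{p+r}$ and $Z\in\mathbb R^{n\times s}$ are standard Gaussian, and $G,g,Z,Q$ are independent. Let $\Pi$ project onto the column space of $G_{S^c}$, and condition on

$$
F:=\big(G_{S^c},\ \Pi g,\ (I-\Pi)G_S,\ Q,\ Z\big).
$$

The vector $\Delta_{S^c}$ is a function of $F$. By the identity in (6), so are $\Sigma_{SS}$ and $X_S$.

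Given $G_{S^c}$, the four arrays $\Pi G_S$, $(I-\Pi)G_S$, $\Pi g$, and $(I-\Pi)g$ are independent. Thus, given $F$, the two terms in

$$
G_S^\top g=G_S^\top(I-\Pi)g+G_S^\top\Pi g
$$

are independent centered Gaussian vectors, with covariances $r\Sigma_{SS}^{-1}$ and $\|\Pi g\|_2^2I$. Consequently,

$$
\tilde\beta_S\mid F,\beta^*\ \sim\ \mathcal N\Big(\beta_S^*,\ Q^{-1}\big(\Sigma_{SS}^{-1}+r^{-1}\|\Pi g\|_2^2I\big)\Big).
$$

Here $\|\Pi g\|_2^2\sim\chi^2_{p-s}$, and $\Sigma_{SS}\to I$ in probability. The conditional information for $\beta_1^*$ in $(y,\tilde\beta)$ is therefore

$$
(1+o_P(1))\Big(n+\frac{dr}{p+r}\Big).
$$

Since $\psi\to\infty$ and $\psi/(p+\psi)=1/\kappa$, this is at most $(1+2\alpha)N_{\rm pen}$ w.h.p.

Suppose that $\ell\ge(1+3\alpha)N_{\rm pen}$ along a subsequence. Under the prior, Lemma A.4 gives along that subsequence

$$
\limsup P\big(\sqrt\ell\,|\hat u-\beta_1^*|\le1\big)\le P\Big(|Z_0|\le\sqrt{\tfrac{1+2\alpha}{1+3\alpha}}\Big).
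$$

The oracle property is uniform over the class, and the prior lies in the class w.h.p. So the corresponding $\liminf$ is at least $P(|Z_0|\le1)$, a contradiction. Since $\alpha$ is arbitrary, the theorem follows. ∎

### A.3 Proof of Theorem 4.1

Use Lemma A.3 with the stated $r$. For $\beta^*$, we use the classical block prior, as in [16]. Choose $s$ disjoint blocks of $M=\lfloor p/s\rfloor$ coordinates. Independently in each block, place one spike of height $\tau$ at a uniform position, where

$$
\tau^2:=\frac{2(1-\alpha)L}{(1+2\alpha)N}.
$$

Fix a block. Condition on the spikes in the other blocks and on a value of $(X,Q,R)$ with $\max_jJ_{jj}\le(1+2\alpha)N$. Let $P_j$ be the law of the data when the spike is at $j$, and let $P_0$ be the law with no spike in this block.

Under $P_j$, the variable $\log(dP_j/dP_0)$ has mean $\tau^2J_{jj}/2\le(1-\alpha)L$ and variance $\tau^2J_{jj}\le2L$. By Chebyshev's inequality, it exceeds $(1-\alpha/2)L$ with probability at most $8/(\alpha^2L)$. Hence every data-dependent list $\Lambda$ of at most $K$ positions satisfies

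$$
\frac1M\sum_jP_j(j\in\Lambda)\le\frac{e^{(1-\alpha/2)L}}M\sum_jP_0(j\in\Lambda)+\frac8{\alpha^2L}\le\frac{Ke^{(1-\alpha/2)L}}M+\frac8{\alpha^2L}.\tag{7}
$$

For fixed $K$, this tends to zero, because $M\sim e^L$ and $L\to\infty$.

Given an estimator, let $\Lambda$ be empty if the restriction of $\hat\beta$ to the block has norm greater than $2\tau$. Otherwise, let $\Lambda$ consist of the positions in the block with $|\hat\beta_j|>\alpha\tau$. Then $|\Lambda|\le4/\alpha^2$. If the spike is not in $\Lambda$, the error on the block has norm at least $(1-\alpha)\tau$.

By (7), the expected fraction of blocks whose list contains the spike is $o(1)$, uniformly over estimators. Markov's inequality gives, w.h.p. under the prior,

$$
\|\hat\beta-\beta^*\|_2^2\ge(1-\alpha)^3s\tau^2=\frac{(1-\alpha)^4}{1+2\alpha}\,\mathcal E .
$$

The prior lies in $\mathcal B_s\times\mathcal C(\kappa)$ w.h.p., so the supremum of this probability over the class also tends to one. Since $\alpha$ is arbitrary, the theorem follows. ∎

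### A.4 Proof of Theorem 4.2

Put $\mu:=\lambda/N$ and

$$
H:=\frac{(1+\omega)X^\top X+\omega\psi I}N,\qquad z:=\frac{X^\top\varepsilon+\omega(X^\top X+\psi I)\Delta}N .
$$

With $h:=\hat\beta^{\mathcal D}-\beta^*$, the KKT conditions for (3) are

$$
Hh=z-\mu w,\qquad w\in\partial\|\hat\beta^{\mathcal D}\|_1.\tag{8}
$$

**Step 1: the quadratic form.** By (F2), w.h.p.,

$$
(1-o(1))\Sigma_{TT}\preceq\hat\Sigma_{TT}\preceq(1+o(1))\Sigma_{TT}\qquad\text{for all }|T|\le k.
$$

The matrix $H$ is a convex combination of $\hat\Sigma$ and $I$. Hence $\max_jH_{jj}\le1+o(1)\le2$, and $H_{TT}\succeq\phi_nI$ for all $|T|\le k$, where $\phi_n\to\phi$.

We pass to arbitrary vectors by Maurey's sampling argument, as in [13]. For $v\ne0$, let $U$ be the average of $k$ independent vectors, each equal to $\|v\|_1\operatorname{sgn}(v_j)e_j$ with probability $|v_j|/\|v\|_1$. Since $U$ is $k$-sparse,

$$
0\le E\,U^\top(H-\phi_nI)U\le(1-1/k)\,v^\top(H-\phi_nI)v+2\|v\|_1^2/k .
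$$

Therefore

$$
v^\top Hv\ge\phi_n\|v\|_2^2-\frac{2\|v\|_1^2}{k-1}\qquad\text{for all }v.\tag{9}
$$

**Step 2: the noise.** By Lemma A.1, given $(X,Q)$, the variable $Nz_j$ is centered Gaussian with variance

$$
\|X_j\|_2^2+\frac{\omega^2}QD_j,\qquad D_j:=\|\Theta^{1/2}(X^\top X+\psi I)e_j\|_2^2 .
$$

Write $X=Z\Sigma^{1/2}$ with $Z$ standard Gaussian. Put $u=\Sigma^{1/2}e_j/\sqrt{\Sigma_{jj}}$ and $v=\Theta^{1/2}e_j$. Then $\|u\|_2=1$, $u^\top v=\Sigma_{jj}^{-1/2}$, and $\|v\|_2^2=\Theta_{jj}$. Since $Zu$ and $Z(I-uu^\top)$ are independent,

$$
Z^\top Zu=\chi u+\sqrt\chi\,\zeta,\qquad \chi:=\|Zu\|_2^2\sim\chi_n^2,\qquad\zeta\sim\mathcal N(0,I-uu^\top).
$$

Expanding $D_j=\|\sqrt{\Sigma_{jj}}\,Z^\top Zu+\psi v\|_2^2$ gives

$$
D_j=\Sigma_{jj}\chi(\chi+\|\zeta\|_2^2)+2\psi\chi+\psi^2\Theta_{jj}+2\psi\sqrt{\Sigma_{jj}\chi}\ \zeta^\top v .
$$

By (F2) and the Gaussian tail bound, the following hold w.h.p. for all $j$ simultaneously:

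$$
\chi\le(1+o(1))n,\qquad\|\zeta\|_2^2\le(1+o(1))p,\qquad|\zeta^\top v|\le2\sqrt{\Theta_{jj}\log p}.
$$

Also $\psi^2\Theta_{jj}\le\psi(\psi+p)$, because either $\psi=0$ or $\psi\kappa=\psi+p$. By the arithmetic–geometric mean inequality, the last term of $D_j$ is at most

$$
(2+o(1))\sqrt{\log p/p}\,\{np+\psi(\psi+p)\}.
$$

Now use the identity

$$
n(n+p)+2n\psi+\psi(\psi+p)=(n+\psi)(n+p+\psi)=\frac{d(N-n)}{\omega^2}.\tag{10}
$$

Since $Q/d\to1$ in probability, all the conditional variances of the $z_j$ are w.h.p. at most $(1+o(1))/N$. In particular, they are at most $\bar v:=(1+\alpha/2)^2/N$.

Let $\bar\mu:=\sqrt{2L\bar v}$. On this event,

$$
E\big[(|z_j|-\bar\mu)_+^2\mid X,Q\big]\le\int_0^\infty4t\,e^{-(\bar\mu^2+t^2)/(2\bar v)}\,dt=4\bar v\,s/p .
$$

Also $E[\|z_S\|_2^2\mid X,Q]\le s\bar v$. Since $L\to\infty$, Markov's inequality shows that w.h.p.

$$
\rho:=\|z_S\|_2+\|(|z|-\bar\mu)_+\|_2\le L^{-1/4}\bar\mu\sqrt s .\tag{11}
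$$

**Step 3: the error.** This deterministic step is familiar from sharp analyses of the Lasso; see [1]. Multiply (8) by $h$, and use $w_jh_j=|h_j|$ for $j\notin S$. This gives

$$
h^\top Hh+(\mu-\bar\mu)\|h_{S^c}\|_1\le(\mu\sqrt s+\rho)\|h\|_2 .
$$

The ratio $\bar\mu/\mu$ is a constant smaller than one, and $H\succeq O$. Hence $\|h\|_1\le C_\alpha\sqrt s\|h\|_2$ for a constant $C_\alpha$. Substituting this into (9), we obtain

$$
\Big(\phi_n-\frac{2C_\alpha^2s}{k-1}\Big)\|h\|_2\le(1+L^{-1/4})\mu\sqrt s .
$$

Since $s/k\to0$ and $\mu\sqrt s=(1+\alpha)\sqrt{\mathcal E}$, the theorem follows. ∎

### A.5 Proof of Theorem 4.4

We use a version of Lepskii's method [10]. Fix a small $\alpha'>0$ and a constant $\phi$ close to one. Let a subscript $t$ denote the quantities in (2), (3), and Appendix A.4 computed with $t$ in place of $\psi$ and $\alpha'$ in place of $\alpha$. Let $B_t$ be the closed ball with center $\hat\beta_t^{\mathcal D}$ and radius $(1+2\alpha')\phi^{-1}\sqrt{2sL/N_t}$.

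Choose the largest integer $\hat t\le p/(\kappa_0-1)$ for which $B_0\cap\dots\cap B_{\hat t}$ is nonempty. Output the point of smallest norm in this intersection.

The vector $z_t$ is a weighted average of $X^\top\varepsilon/n$, $\hat\Sigma\Delta$, and $\Delta$. Its weights are proportional to

$$
\big(n(n+p+t),\ dn,\ dt\big),
$$

and its first weight is $n/N_t$. The displayed vector is affine in $t$. So for each $t\in[0,\psi]$ there is $q\in[0,1]$ with

$$
z_t=(1-q)z_0+qz_\psi,\qquad N_t^{-1}=(1-q)N_0^{-1}+qN_\psi^{-1}.
$$

Concavity of the square root gives $\bar\mu_t\ge(1-q)\bar\mu_0+q\bar\mu_\psi$.

Inequality (11) holds w.h.p. at $t=\psi$. It also holds w.h.p. at $t=0$, since $\mathcal C(\kappa)\subset\mathcal C(\infty)$. Its left side is convex in $(z,\bar\mu)$ and nonincreasing in $\bar\mu$, so it then holds for every $t\in[0,\psi]$. Step 1 applies to all convex combinations of $\hat\Sigma$ and $I$ at once. By Step 3, w.h.p. $\beta^*\in B_t$ for all $t\le\psi$.

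On this event $\hat t\ge\lfloor\psi\rfloor$, so both the output and $\beta^*$ lie in $B_{\lfloor\psi\rfloor}$. Since $N_{\lfloor\psi\rfloor}\sim N$, the squared error is at most $(4+o(1))(1+2\alpha')^2\phi^{-2}\mathcal E$. A suitable choice of $\alpha'$ and $\phi$ completes the proof. ∎

### A.6 Proof of Theorem 4.5

(i) On $\mathcal C(\kappa)$, Step 1 of Appendix A.4 shows that $\max_jH_{jj}\le1+o(1)$. It also shows that every $2\times2$ principal submatrix of $H$ dominates $(1-o(1))I$. Hence $\max_{i,j}|H_{ij}-I_{ij}|=o(1)$.

Since $s$ is fixed, Step 3 gives $\|h\|_1=O(\mu)$. Equation (8) therefore reads

$$
\hat\beta_j^{\mathcal D}+\mu w_j=\beta_j^*+z_j+o(\mu),\qquad\text{uniformly in }j.
$$

The left side has modulus greater than $\mu$ if and only if $\hat\beta_j^{\mathcal D}\ne0$. By (11), $\|z\|_\infty\le\bar\mu+o(\mu)$ and $\|z_S\|_2=o(\mu)$. So the right side has modulus less than $\mu$ for $j\notin S$. It has modulus greater than $\mu$ for $j\in S$, because $\mu\le(1+\alpha)b^*$.

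(ii) Run Appendix A.3 with a sufficiently small constant in place of $\alpha$. Since $L\sim\log p$, we eventually have $\tau\ge(1-\alpha)b^*$. Let $\Lambda$ be the intersection of $\hat S$ with the first block if this is a singleton, and let it be empty otherwise. If $\hat S=S$, then $\Lambda$ contains the spike. By (7), the probability of this under the prior tends to zero. Lemma A.2 completes the proof. ∎

### A.7 Proof of Theorem 4.6

(i) We may replace $\hat S$ by $S$ in (4). Write

$$
X=X_S\Sigma_{SS}^{-1}\Sigma_{S\cdot}+X^\perp .
$$

The matrix $X^\perp$ is independent of $X_S$, and its rows have covariance $\Sigma^\perp:=\Sigma-\Sigma_{\cdot S}\Sigma_{SS}^{-1}\Sigma_{S\cdot}$. With $\xi:=\Sigma_{SS}^{-1}(\Sigma\Delta)_S$, we obtain

$$
N(\hat\beta_S^{\mathcal R}-\beta_S^*)=\hat\Sigma_{SS}^{-1}X_S^\top(\varepsilon+\omega X^\perp\Delta)+\omega(n\xi+\psi\Delta_S).\tag{12}
$$

Use the representation in Lemma A.1. The matrix $\Theta^{1/2}\Sigma^\perp\Theta^{1/2}$ is a projection of rank $p-s$. Hence $\Delta^\top\Sigma^\perp\Delta=U/Q$ with $U\sim\chi^2_{p-s}$. Given $(X_S,g,Q)$, the first term of (12) is centered Gaussian with covariance

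$$
n\Big(1+\frac{\omega^2U}Q\Big)\hat\Sigma_{SS}^{-1}=\Big(n+\frac{\omega^2np}d\Big)\Sigma_{SS}^{-1}+o_P(N).
$$

Here we used $U=p+o_P(n+p)$, $Q/d\to1$ in probability, and $\omega^2n(n+p)/d\le N$. The first term is thus the square root of this covariance times a standard Gaussian vector independent of $(X_S,g,Q)$.

The second term of (12) is $\sqrt{d/Q}$ times a linear function of $g$ with covariance

$$
\frac{\omega^2}d\big\{(n^2+2n\psi)\Sigma_{SS}^{-1}+\psi^2\Theta_{SS}\big\}.
$$

By (10), the two deterministic covariances sum to $NV$. The matrix $V$ is bounded, so Slutsky's theorem gives the claim.

(ii) Since $b^*\to0$, Theorem 4.5(i) gives $P(\hat S=S)\to1$. On $\mathcal C(\kappa)$,

$$
V_{jj}\le\frac{1-\theta}{1-\delta}+\theta\le1+o(1).
$$

Every subsequence has a further subsequence on which $V$ converges. Applying part (i) there verifies Definition 3.4.

(iii) Use the prior on $\beta^*$ from Appendix A.2 and the prior on $\Sigma$ from Lemma A.3. Given $(X,Q,R)$, the information for $\beta_1^*$ in the full data is $J_{11}$, which is at most $(1+2\alpha)N$ w.h.p. The last paragraph of Appendix A.2 now applies, with $N$ in place of $N_{\rm pen}$ and $\hat\beta_1$ in place of $\hat u$. ∎
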